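# A SHORT PROOF OF JOURANI'S METRIC REGULARITY THEOREM

Claude

*Autonomous unpublished manuscript*

We give a short, self-contained proof of Jourani's theorem on multifunctions between linear spaces with translation-invariant metrics. The theorem says that a multifunction with closed graph on a complete space is metrically δ-regular around a point at which it has a strict $(G,\delta)$-derivative $L$ with $L\circ G$ nicely δ-invertible, provided that $G$ grows at most linearly, $\delta(1)=1$ and $\delta^{-1}$ is submultiplicative. The proof keeps the original constant and needs neither a variational principle nor a localisation lemma.

## 0. INTRODUCTION

Metric regularity bounds the distance from a point $x$ to the solutions of $y\in F(\cdot)$ in terms of the residual $d(y,F(x))$. For smooth mappings with surjective derivative, the idea goes back to the iterations of Lyusternik [**11**] and Graves [**4**]. Nonlinear versions for multifunctions were studied by Borwein and Zhuang [**2**] and Penot [**12**]. Extending a result of Azé [**1**], Jourani [**8**, Theorem 1.3] showed that such an estimate follows from an invertibility property of a set-valued derivative.

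The proofs of such results that we know start from a step which reduces the residual, and continue in one of two ways. The first is to iterate the step. In [**8**] this involves a four-part induction, two geometric sums, a second run from a moving base point, and a localisation statement for which the reader is referred to the literature. An economical abstract form of the iteration is the induction theorem of Khanh, as revised by Khanh, Kruger and Thao [**10**, Lemma 2.1 and Theorem 2.4]. The second way is to use Ekeland's variational principle, with an auxiliary metric on the graph or a lower semicontinuous envelope of the residual. See Ioffe [**6**, Section 3] and Ivanov and Zlateva [**7**, Theorem 7], and see [**5**] for nonlinear criteria. These tools are more general than Jourani's theorem. To deduce the theorem from them, one must still check that the points they produce lie where the step is available, and then treat separately those $x$ whose residual is not small.

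Here both tasks are settled by one choice. Given $(x,y)$ near the reference point $(x_0,y_0)$, we consider on the graph of $F$ the function

$$P(u,v)=d(x,u)+K\delta^{-1}(d(y,v))$$

and work in its sublevel set through $(x_0,y_0)$. This set is small, so the step is available at all its points. The step does not increase $P$, so it can be repeated. Outside the set, the required bound is weaker than the bound at $(x_0,y_0)$, so nothing remains to be proved there.

The ingredients are known. The step is the one used in [**1**, **8**]. The telescoping inequality (1.3.2) is condition (2.8) of [**10**]; it is related to Pták's induction method [**13**] and to the systems of balls of Dmitruk, Milyutin and Osmolovskii [**3**]. Bounding $d(x,F^{-1}(y))$ by a distance to the graph is Thibault's graph regularity (see [**9**] and [**6**, Definition 2.4 and Proposition 2.5]). Our contribution is to prove that bound directly, by iterating in the sublevel set. We have not seen this arrangement elsewhere.

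Throughout, $X$, $Y$ and $Z$ are linear spaces with translation-invariant metrics, all written $d$. The symbol $tB_X$ means $\{x\in X: d(0,x)\le t\}$, and similarly in $Y$ and $Z$. This is how it is used in the proof in [**8**]; see Remark (1) below. We consider multifunctions $F,L\colon X\rightrightarrows Y$ and $G\colon Z\rightrightarrows X$, and write

$$GrF=\{(x,y):y\in F(x)\},\qquad F^{-1}(y)=\{x:y\in F(x)\},\qquad L\circ G(z)=\bigcup_{x\in G(z)}L(x).$$

The function $\delta\colon\mathbb R_+\to\mathbb R_+$ is continuous and strictly monotone. We set $d(v,\emptyset)=+\infty$ and $\delta^{-1}(+\infty)=+\infty$. All definitions below are those of [**8**].

**DEFINITION 0.1.** We call $L$ a *strict $(G,\delta)$-derivative* of $F$ at $(x_0,y_0)\in GrF$ if to every $\varepsilon>0$ there corresponds $r>0$ such that

$$L\circ G(z)\cap B_Y\subset F(u+G(z))-v+\varepsilon\delta(d(0,z))B_Y \tag{0.1}$$

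whenever $(u,v)\in GrF$ and $d(x_0,u)$, $d(y_0,v)$ and $d(0,z)$ are at most $r$.

## 1. THE MAIN RESULT

**DEFINITION 1.1.** We call $F$ *metrically δ-regular* around $(x_0,y_0)\in GrF$ if, for some $K>0$, the inequality $d(x,F^{-1}(y))\le K\delta^{-1}(d(y,F(x)))$ holds on a neighbourhood of $(x_0,y_0)$.

**DEFINITION 1.2.** A multifunction $M\colon Z\rightrightarrows Y$ is *nicely δ-invertible* around $0\in M(0)$, with constant $a>0$, if there is $\alpha>0$ such that every $w\in\alpha B_Y$ belongs to $M(z)$ for some $z$ with $\delta(d(0,z))\le a\,d(0,w)$.

Two further conditions are needed.

$H(G)$: There are $\alpha,b>0$ such that $G(z)\subset b\,d(0,z)B_X$ whenever $d(0,z)\le\alpha$.

$H(\delta)$: $\delta(1)=1$, and $\delta^{-1}(ts)\le\delta^{-1}(t)\delta^{-1}(s)$ for all $t,s\ge0$.

In $H(\delta)$ the inverse $\delta^{-1}$ is defined on all of $\mathbb R_+$. Hence $\delta$ and $\delta^{-1}$ are increasing homeomorphisms of $\mathbb R_+$, fixing $0$ and $1$.

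**THEOREM 1.3** (Jourani). *Let $L$ be a strict $(G,\delta)$-derivative of $F$ at $(x_0,y_0)\in GrF$, and assume that:*

(i) *$X$ is complete and $GrF$ is closed;*

(ii) *$L\circ G$ is nicely δ-invertible around $0\in L\circ G(0)$, with constant $a$;*

(iii) *$H(G)$ holds with constant $b$, and $H(\delta)$ holds.*

*Let $0<\varepsilon<1/a$ and put*

$$K=\frac{b\,\delta^{-1}(a)}{1-\delta^{-1}(\varepsilon a)}.$$

*Then there is $s>0$ such that*

$$d(x,F^{-1}(y))\le K\delta^{-1}(d(y,F(x))) \tag{1.3.1}$$

*for all $x\in x_0+sB_X$ and $y\in y_0+sB_Y$. In particular, $F$ is metrically δ-regular around $(x_0,y_0)$.*

**PROOF.** Put $\theta=\varepsilon a<1$ and $\rho=K\delta^{-1}$. By $H(\delta)$ and the choice of $K$,

$$b\,\delta^{-1}(at)+\rho(\theta t)\le\big(b\,\delta^{-1}(a)+K\delta^{-1}(\theta)\big)\delta^{-1}(t)=\rho(t)\qquad(t\ge0). \tag{1.3.2}$$

Take $r$ from Definition 0.1, decreased so that it is at most $1$ and at most the radii $\alpha$ in (ii) and $H(G)$. The numbers $\sigma=s+\rho(s)$ and $\tau=\rho^{-1}(\sigma)$ tend to $0$ with $s$. Choose $s>0$ so that $s+\sigma$, $s+\tau$ and $\delta^{-1}(a\tau)$ are at most $r$.

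Fix $x\in x_0+sB_X$ and $y\in y_0+sB_Y$, and set

$$P(u,v)=d(x,u)+\rho(d(y,v)),\qquad S=\{(u,v)\in GrF: P(u,v)\le P(x_0,y_0)\}.$$

Let $(u,v)\in S$ and $t=d(y,v)$. Since $P(u,v)\le\sigma$, we have $d(x,u)\le\sigma$ and $t\le\tau$. Thus $d(x_0,u)$, $d(y_0,v)$, $t$ and $\delta^{-1}(at)$ are all at most $r$. By (ii) there is $z$ with $y-v\in L\circ G(z)\cap B_Y$ and $d(0,z)\le\delta^{-1}(at)$. So (0.1) applies, and gives $u'\in u+G(z)$ and $v'\in F(u')$ with

$$d(y,v')\le\varepsilon\delta(d(0,z))\le\theta\,d(y,v). \tag{1.3.3}$$

By $H(G)$, (1.3.2) and (1.3.3),

$$d(u,u')\le b\,\delta^{-1}(at)\le\rho(d(y,v))-\rho(d(y,v')). \tag{1.3.4}$$

Hence $P(u',v')\le P(u,v)$, and $(u',v')$ is again in $S$.

Repeating this step gives a sequence $(u_n,v_n)$ in $S$ starting at $(u,v)$. By (1.3.3), $v_n\to y$. By (1.3.4), $\sum_n d(u_n,u_{n+1})\le\rho(d(y,v))$. So by (i), $(u_n)$ converges to some $\bar u\in F^{-1}(y)$, and $d(u,\bar u)\le\rho(d(y,v))$. Therefore

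$$d(x,F^{-1}(y))\le P(u,v). \tag{1.3.5}$$

This holds at every point of $S$, in particular at $(x_0,y_0)$. At all other points of $GrF$ we have $P(u,v)>P(x_0,y_0)$, so (1.3.5) holds on the whole of $GrF$. Taking $u=x$ and the infimum over $v\in F(x)$ gives (1.3.1). ∎

**REMARKS.** (1) In a metric linear space $tB_X$ must be read as a ball, since the theorem is false if it means a dilate of the unit ball. Take $X=Y=Z=\mathbb R$, with the metric $|u-u'|^{1/2}$ on $X$ and the usual metric on $Y$ and $Z$. Let $F$, $L$, $G$ and $\delta$ be identity maps. With dilates, all hypotheses hold at $(0,0)$, but the conclusion would be $|x-y|^{1/2}\le K|x-y|$ near $(0,0)$. In normed spaces the two readings agree.

(2) The proof in [**8**] ends with its equality (1.3.9). This asserts that, for $(x,y)$ near $(x_0,y_0)$, the residual $d(y,F(x))$ is unchanged when $F(x)$ is intersected with a certain small ball about $y_0$. As printed, the equality can fail. Take $X=Y=Z=\mathbb R$ with the usual metric, $\delta(t)=t$, $G\equiv\{0\}$, $L\equiv\mathbb R$ and

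$$GrF=(\{0\}\times\mathbb R)\cup(\mathbb R\times\{1\}).$$

The hypotheses hold at $(0,0)$, with any $r<1$. Yet for $x\ne0$ the set $F(x)=\{1\}$ misses every ball about $0$ of radius less than $1$. Thus large residuals do need an argument, which here is the comparison with $P(x_0,y_0)$.

The proof gives a little more than was stated.

**THEOREM 1.4.** *Theorem 1.3 remains valid after any of the following changes:*

(a) *hypothesis (i) is replaced by the completeness of $GrF$;*

(b) *inclusion (0.1) is assumed, with some $r>0$, only for the given $\varepsilon<1/a$;*

(c) *$L\circ G$ is replaced in (0.1) and (ii) by an arbitrary multifunction $M\colon Z\rightrightarrows Y$.*

*Moreover, for all $x\in x_0+sB_X$ and $y\in y_0+sB_Y$,*

$$d(x,F^{-1}(y))=\inf_{(u,v)\in GrF}\big[d(x,u)+K\delta^{-1}(d(y,v))\big].$$

**PROOF.** Hypothesis (i) served only to give the Cauchy sequence $(u_n,v_n)$ a limit in $GrF$. Only one $\varepsilon$ was used, and $L$ occurred only through $L\circ G$. In the last formula, the inequality $\le$ is (1.3.5). The reverse inequality follows by restricting the infimum to points with $v=y$. ∎

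As an application we recover a form of the principle that approximate openness implies regularity (compare [**2**] and [**8**, Corollary 1.7]).

**COROLLARY 1.5.** *Let $\delta$ satisfy $H(\delta)$, let $GrF$ be complete and let $(x_0,y_0)\in GrF$. Suppose that there are $0<\lambda<\mu$ and $r>0$ such that*

$$v+\mu\delta(t)B_Y\subset F(u+tB_X)+\lambda\delta(t)B_Y$$

*for all $t\in(0,r]$ and all $(u,v)\in GrF$ with $d(x_0,u)\le r$ and $d(y_0,v)\le r$. Then $F$ is metrically δ-regular around $(x_0,y_0)$ with constant $\delta^{-1}(1/\mu)/\big(1-\delta^{-1}(\lambda/\mu)\big)$.*

**PROOF.** The inclusion is trivial for $t=0$. Apply Theorem 1.4 with $Z=\mathbb R$, $G(z)=|z|B_X$, $M(z)=\mu\delta(|z|)B_Y$, $b=1$ and $\varepsilon=\lambda$. Every $w\in Y$ lies in $M(z)$ for $z=\delta^{-1}(d(0,w)/\mu)$, so we may take $a=1/\mu$. ∎
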